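# Emergence and failure of nearest-neighbor coordination in multiagent MDPs with general state distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Agents that cannot communicate may try to coordinate in an infinite state-space by responding to the plays made at the nearest past states. Approximate biased adaptive play (ABAP), due to Melo and Ribeiro, is such a mechanism. Nearest-neighbor methods are consistent for every distribution in $\mathbb R^p$ when their labels come from outside. We ask what remains of this property when the agents generate the labels themselves. We assume that the conditional law of each state lies between two positive multiples of a probability measure $\mu$ on a bounded set. The measure is arbitrary, and the actions may drive the state. If the memory is at least three times the sample size, we prove that ABAP settles with probability 1 on an optimal joint action at every atom of $\mu$, and at $\mu$-almost every state near which the set of optimal actions is constant. The proof applies to every finite-memory rule with a local absorption property. When the mass of balls is bounded by a power of their radius, we obtain a polynomial rate, up to a boundary term. We then show that local constancy cannot be dropped. There is a two-agent problem in the plane, with independent states and a Lipschitz optimal Q-function, in which the probability of miscoordination stays bounded away from zero. Hence absolute continuity cannot simply be removed from the convergence claim of Melo and Ribeiro. Finally, no rate holds for all $\mu$, even when the game does not depend on the state.

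**Keywords** Multiagent MDPs · Infinite state-spaces · Adaptive play · Nearest neighbors · Universal consistency

## 1 Introduction

In cooperative multiagent reinforcement learning, the optimal Q-function does not always tell the agents what to do. When several joint actions are optimal, each agent may contribute its part of a different one [4]. In finite problems, precedent resolves this difficulty. Young [15] showed that agents who best respond to samples of recent play reach a convention in weakly acyclic games. Wang and Sandholm [14] turned this idea into biased adaptive play (BAP), which reaches an optimal convention in team problems.

In an infinite state-space, a typical state may never be visited twice. One remedy is to quantize the space [2]. Another is to reason from similar situations [12]. Melo and Ribeiro [8,9] proposed a direct version of the second remedy. Their mechanism, ABAP, applies BAP to the plays made at the $m$ nearest past states.

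They state that ABAP coordinates at almost every state, for a continuous optimal Q-function and an uncontrolled Harris recurrent chain with an absolutely continuous irreducibility measure [9, Theorem 5]. They also raise three questions [9, Sects. 7.2, 7.4 and 7.5]. Can the agents coordinate while their actions drive the state? Is absolute continuity merely technical, as they expect? What happens when the agents have different payoffs?

The second question has a celebrated analogue. Since Stone [13], nearest-neighbor estimates have been known to be consistent for every distribution in $\mathbb R^p$; see also [6]. Dasgupta and So [5] treat adaptive sequences dominated by an upper doubling measure. In these results the labels are exogenous. In ABAP each remembered play was itself a response to another memory, and an arbitrarily long chain of responses can bring in a convention from far away. The argument in [9], which identifies ABAP locally with BAP, does not control these chains.

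The closest rigorous work concerns *Poissonian coloring*, in which each new random point copies the color of its nearest predecessor. Preater [11], Aldous [1] and Basdevant, Blanc, Curien and Singh [3] analyze this process for independent uniform points. From [3,11] we take the plan of creating a monochromatic ball and then defending it. The defense in [3] fills finer and finer nets with points of the right color. For a general measure this is unavailable, because some regions at every scale may stay empty for an arbitrarily long time.

In this paper we remove all regularity assumptions on the measure. We require that the conditional law of each state be within constant factors of some probability measure $\mu$. This is stronger than Harris recurrence, but it includes every i.i.d. sequence and allows the actions to affect the state. Our contributions are the following.

- *Convergence.* Any finite-memory rule with a local absorption property settles at $\mu$-almost every state where that property holds. For ABAP, with memory at least three times the sample size, this covers the atoms of $\mu$ and the states where the optimal set is locally constant.
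- *Rate.* If $\mu(B(x,r))=O(r^\beta)$ uniformly in $x$, the probability of a suboptimal joint action decays polynomially, apart from the mass of states close to a change of the optimal set.
- *Failure.* ABAP can miscoordinate with non-vanishing probability for i.i.d. states in the Euclidean plane and a Lipschitz optimal Q-function. Even for a constant game, no rate is valid for all $\mu$.

Section 2 reviews the setting. Section 3 presents the positive results and Sect. 4 the negative ones. We discuss their scope in Sect. 5. Appendix A collects some tools, and Appendix B contains the proofs.

## 2 Background

### 2.1 Multiagent MDPs

A multiagent MDP (MMDP) consists of $N$ agents, a state-space $\mathcal X$, a finite joint action-space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$, a transition kernel $\mathsf P$, a common bounded reward $\mathsf r$ and a discount $\gamma<1$. We take $\mathcal X$ to be a bounded Borel subset of $\mathbb R^p$, with any norm. We write $B(x,r)$ for the closed ball in $\mathcal X$, and $a_{-k}$ for the joint action $a$ without its $k$th component.

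Let $Q^*$ be the optimal Q-function and let
$$\mathbf{opt}(x)=\arg\max_{a\in\mathcal A}Q^*(x,a).$$
Let $\mathcal C$ be the set of states having a neighborhood on which $\mathbf{opt}$ is constant, and put $\mathcal D=\mathcal X\setminus\mathcal C$. Let $\mathcal D_r$ be the set of states $x$ for which some $y$ with $\|y-x\|<r$ has $\mathbf{opt}(y)\ne\mathbf{opt}(x)$.

The state and the joint action at time $t=1,2,\dots$ are denoted by $X(t)$ and $A(t)$.

**Assumption 1** There are a Borel probability measure $\mu$ on $\mathcal X$ and constants $0<c_-\le c_+$ such that, for all $t$ and all Borel sets $V$,
$$c_-\,\mu(V)\le \mathbb P[X(t)\in V\mid \text{history before time }t]\le c_+\,\mu(V).$$

We write $\theta=c_-/c_+$. Suppose that the first state is drawn from $\mu$. Then the assumption holds, whatever the agents do, if $\mathcal X$ is compact and $\mathsf P$ has a continuous positive density with respect to $\mu$. It also holds if the density is only bounded and the process restarts from $\mu$ with probability $1-\gamma$ at each step.

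### 2.2 Nearest-neighbor play

Fix $m\ge1$. For $t>m$, take the $m$ states among $X(1),\dots,X(t-1)$ nearest to $x$, breaking ties in favor of the most recent. The *memory* $H_t(x)\in\mathcal A^m$ lists the joint actions played at these states in chronological order.

A *rule* $\sigma$ assigns, measurably, a distribution $\sigma(x,h)$ on $\mathcal A$ to each state $x$ and memory $h$. The first $m$ joint actions are uniformly random. After that, $A(t)$ is drawn from $\sigma(X(t),H_t(X(t)))$. We write $\bar a$ for the memory $(a,\dots,a)$.

**Definition 1** Play *settles on $a$ at $x$* if $H_t(x)=\bar a$ for all sufficiently large $t$.

### 2.3 Adaptive play and ABAP

In *adaptive play*, each agent independently samples $K$ entries of the memory, uniformly and without replacement, and plays a best response to its sample. A game is *weakly acyclic* if from every joint action some sequence of unilateral best responses leads to a strict Nash equilibrium. Let $L_0$ be the least number of steps that always suffices.

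Young [15, Theorem 1] considers one repeated game, where the memory consists of the last $m$ plays. He proves that if the game is weakly acyclic and $K\le m/(L_0+2)$, then from every memory adaptive play reaches $\bar a$, for some strict equilibrium $a$, with probability 1 (w.p.1).

In *ABAP*, agent $k$ samples in the same way and checks two conditions, with $E=\mathbf{opt}(x)$:

1. some $a^*\in E$ satisfies $a_{-k}=a^*_{-k}$ for every sampled $a$;
2. some sampled action belongs to $E$.

If both hold, the agent plays its component of the most recent sampled action in $E$. Otherwise it chooses uniformly among the actions $a'_k$ that maximize the number of sampled $a$ with $(a'_k,a_{-k})\in E$.

For ABAP, let $T(x)\le\infty$ be the first time from which $H_t(x)$ remains equal to $\bar a$ for a single $a\in\mathbf{opt}(x)$. A memory of this form produces an optimal action, and the map $H_t$ is determined by the past. Assumption 1 therefore gives, for $t>m$,
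$$\mathbb P[A(t)\notin\mathbf{opt}(X(t))]\le c_+\int\mathbb P[T(x)>t]\,\mu(\mathrm dx).\tag{1}$$

## 3 The problem of coordination

### 3.1 Regular sets

We first isolate the two properties of a rule that the proof uses.

**Definition 2** A set $U\subset\mathcal X$ is *regular* for $\sigma$, with *conventions* $E\subset\mathcal A$, if there are $\delta>0$, $\ell\ge1$ and a map $g:\mathcal A^m\to\mathcal A$ such that:

- **(R1)** $\sigma(y,\bar a)$ is concentrated on $a$ for all $y\in U$ and $a\in E$.
- **(R2)** $\sigma(y,h)$ gives probability at least $\delta$ to $g(h)$ for all $y\in U$ and all $h$. Moreover, $\ell$ iterations of $h\mapsto(h_2,\dots,h_m,g(h))$ lead from any memory to some $\bar a$ with $a\in E$.

These conditions concern only the behavior of the rule in a repeated game. They involve no geometry.

**Lemma 1** *Suppose that $\sigma(y,\cdot)$ is the same for all $y\in U$ and satisfies (R1). Suppose also that, in the repeated game, some $\bar a$ with $a\in E$ can be reached from every memory. Then $U$ is regular. In particular, if $m\ge3K$, any set on which $\mathbf{opt}\equiv E$ is regular for ABAP, with $\delta$ and $\ell$ depending only on $m$, $K$ and $\mathcal A$.*

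*Proof* See Appendix B.1.

### 3.2 Convergence

The following is our main result.

**Theorem 1** *Let Assumption 1 hold, with $\mu$ arbitrary. Let $U$ be regular for $\sigma$ with conventions $E$, and suppose that $U$ is relatively open in $\mathcal X$ or is a single atom of $\mu$. Then, w.p.1, play settles on an element of $E$ at $\mu$-almost every $x\in U$.*

*The same holds for a rule that depends on the history, provided that w.p.1 it coincides with $\sigma$ on $U$ at all sufficiently large times.*

*Proof* See Appendix B.2.

The convention is random and may vary with $x$. Nothing is assumed about the rule outside $U$.

Let us describe the main idea. Surround $x$ by a sequence of shrinking annuli, and divide time into geometrically growing windows. A competing convention must cross the annuli one after another. It can cross an annulus quickly by jumping through regions that are only now receiving their first points. However, for any measure, each annulus makes this likely during only a bounded number of windows.

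We then show that a bounded number of exceptional windows per annulus cannot sustain a fast invasion, however they are aligned. With positive probability the invader therefore falls ever further behind the nearest neighbors of $x$. Almost every $x$ has infinitely many chances to start such a defense, and a zero–one law completes the argument.

**Corollary 1** *Let Assumption 1 hold and let $m\ge3K$. Then, w.p.1, ABAP settles on an optimal joint action at every atom of $\mu$ and at $\mu$-almost every state of $\mathcal C$.*

*If $Q^*$ is continuous, this remains true when the agents replace $\mathbf{opt}$ by the $\varepsilon_t$-optimal actions of a common estimate $Q_t$, provided that $\varepsilon_t\to0$ and, w.p.1, $\|Q_t-Q^*\|_\infty\le\varepsilon_t/2$ for all large $t$.*

By (1), ABAP plays optimally with probability tending to 1 whenever all the mass of $\mathcal D$ is carried by atoms. The next corollary extends Young's theorem to games that need never recur.

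**Corollary 2** *Let Assumption 1 hold. Let each agent have its own stage payoff, continuous in the state, and use adaptive play with the nearest-neighbor memory. Let $\mathcal W$ be the set of states at which the stage game is weakly acyclic with $K\le m/(L_0+2)$ and every agent has a unique best response to every sample. Then, w.p.1, play settles on a strict Nash equilibrium of the stage game at $\mu$-almost every state of $\mathcal W$.*

Both corollaries are proved in Appendix B.1. Taking $m=1$ and the copying rule, Theorem 1 also shows that Poissonian coloring stabilizes at $\mu$-almost every point, for every sampling distribution $\mu$ with bounded support.

### 3.3 Rate of convergence

An upper bound on the mass of balls makes the result quantitative. No lower bound or doubling property of $\mu$ is required.

**Theorem 2** *Let Assumption 1 hold, let $m\ge3K$, and scale $\mathcal X$ to have diameter at most 1. Suppose that $\mu(B(x,r))\le C_0r^\beta$ for all $x$ and $r$, where $\beta>0$. Then there are $\alpha>0$ and $C<\infty$ such that ABAP satisfies, for all $t>m$,*
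$$\int\mathbb P[T(x)>t]\,\mu(\mathrm dx)\le Ct^{-\alpha}+\mu(\mathcal D_{t^{-\alpha}}).$$
*The exponent $\alpha$ depends only on the normed space and on $m$, $K$, $\mathcal A$, $\theta$ and $\beta$. The constant $C$ depends also on $C_0$.*

*Proof* See Appendix B.3.

If $\mu(\mathcal D_r)$ decays polynomially as $r\to0$, then by (1) the expected number of suboptimal joint actions in $t$ steps is $O(t^{1-\alpha'})$ for some $\alpha'>0$.

## 4 A counterexample in the plane

Corollary 1 leaves out the non-atomic part of $\mathcal D$. One might expect Stone's theory to cover it. Indeed, for i.i.d. states and any $\mu$, the $m$ neighbors of $X(t)$ have the same optimal set as $X(t)$ with probability tending to 1 [6, Chap. 5]. Nevertheless, coordination can fail there.

Consider two agents, each with actions 0 and 1. Write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. The other two joint actions are *miscoordinations*.

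**Theorem 3** *For every $K\ge1$ and $m\ge2K$ there is a two-agent MMDP on a compact subset of the Euclidean plane with the following properties. The states are i.i.d., $Q^*$ is Lipschitz, every miscoordination loses reward 1, and ABAP satisfies*
$$\liminf_{t\to\infty}\mathbb P[A(t)\text{ is a miscoordination}]>0.$$

*Proof* See Appendix B.4.

The construction exploits the fact that being a nearest neighbor is not a reciprocal relation. Fix angles $\pi/8>\omega_1>\dots>\omega_n>0$ and a small $\zeta>0$. The *pattern of size $n$* has four *sites* at each *depth* $i=1,\dots,n$, all at distance $\zeta^i$ from the origin. The sites form four *lanes*, described in Table 1.

**Table 1** The two outer lanes and the two inner lanes

| Lane | Polar angle at depth $i$ | Lanes that it sees |
|---|---|---|
| $O_0$ | $-\omega_i$ | $O_0$ |
| $I_0$ | $\pi/2-\omega_i$ | $O_0,\ I_0,\ I_1$ |
| $I_1$ | $\pi/2+\omega_i$ | $I_0,\ I_1,\ O_1$ |
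| $O_1$ | $\pi+\omega_i$ | $O_1$ |

When the pattern is sampled sparsely, the neighbors of a state are the next deeper states on the lanes that it sees. Each outer lane responds only to itself. A tiny fraction of states with a unique optimal action eventually drives $O_0$ to $\mathbf 0$ and $O_1$ to $\mathbf 1$. The inner lanes receive both conventions and influence neither. Nesting such patterns keeps the conflict alive at all large times.

A single pattern already shows that Theorem 2 needs some hypothesis on $\mu$.

**Theorem 4** *Let $m\ge2K$ and $\mathbf{opt}\equiv\{\mathbf 0,\mathbf 1\}$. There is $c>0$ such that, for every sufficiently large $t$, some finitely supported distribution of i.i.d. states in the Euclidean plane makes ABAP miscoordinate at time $t$ with probability at least $c$.*

*Proof* See Appendix B.5.

## 5 Discussion

### 5.1 Absolute continuity

An i.i.d. sequence is Harris recurrent and uniformly ergodic. Theorem 3 therefore shows that [9, Theorem 5] is false once absolute continuity is deleted. The obstruction suspected in [9] was an atom in $\mathcal D$. Under Assumption 1, Corollary 1 shows that atoms are harmless, and so is any singular measure on $\mathcal C$. Only the non-atomic part of $\mathcal D$ can cause failure.

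The argument in [9] also treats $\mathcal D$ as a Lebesgue-null set. This does not follow from the continuity of $Q^*$, since two actions can tie exactly on a Cantor set of positive measure. None of our proofs uses a result of [9].

### 5.2 A repair

If the agents know $\mathbf{opt}$, they can append to the state an integer coordinate that encodes $\mathbf{opt}(x)$. In the enlarged space $\mathcal D$ is empty, and Assumption 1 still holds. The new measure may be very irregular, but Corollary 1 allows this. With $m\ge3K$, the modified mechanism thus settles on an optimal action at almost every state, for every $\mu$ and every measurable $Q^*$.

### 5.3 Limitations

Assumption 1 excludes, for example, deterministic dynamics, and we make no claim under Harris recurrence alone. The second part of Corollary 1 presupposes a uniformly accurate estimate of $Q^*$ and does not construct one. Corollary 2 concerns equilibria of the stage games. The exponent in Theorem 2 is not explicit. Finally, as in [9], the whole history is stored.

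## Appendix

## A Poisson processes and coverings

### A.1 A Poisson construction of the play

We use three standard properties of a Poisson process with $\sigma$-finite intensity [7, Chaps. 4, 5 and 20].

- Its restrictions to disjoint sets are independent.
- The expected number of ordered $n$-tuples of distinct points in a set is given by the $n$-fold product of the intensity.
- *Harris–FKG inequality:* if two events are both increasing in the points inside a given set and decreasing in the points outside it, then they are non-negatively correlated.

Also, a Poisson variable $P$ with mean $\lambda$ satisfies
$$\mathbb P[P<m]\le2^m\,\mathbb E[2^{-P}]=2^me^{-\lambda/2}.\tag{2}$$

Fix a regular set $U$, with its $\delta$, $\ell$ and $g$. Let $\Pi$ be a Poisson process of points $(s,y,u,v)\in(0,\infty)\times\mathcal X\times[0,1]^2$ with intensity $\mathrm ds\,\mu(\mathrm dy)\,\mathrm du\,\mathrm dv$. Such a point is *born* at time $s$ at position $y$. It is *sure* if $u\le\theta$ and *lucky* if $v\le\delta$. We often denote a point by its position.

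Given the first $t-1$ rounds, let $f_t$, with values in $[c_-,c_+]$, be the conditional $\mu$-density of $X(t)$. Starting after the last accepted point, *accept* the first point with $u\le f_t(y)/c_+$, and let $X(t)$ be its position. Generate $A(t)$ from its mark $v$. Do so in such a way that $v\le\delta$ yields $g(h)$ whenever the rule gives probability at least $\delta$ to $g(h)$, where $h$ is the current memory.

By the strong Markov property of $\Pi$, the play has the correct law. Every sure point is accepted, whatever the agents do. In the proofs of Theorems 1 and 2 we will estimate only events defined by $\Pi$.

### A.2 Coverings

Write $V^r$ for the closed $r$-neighborhood of a set $V$. Fix an integer $\Delta\ge2$, depending only on the normed space, such that:

- **(G1)** Every Borel set of diameter at most $d$ splits into at most $\Delta^j$ Borel sets of diameter at most $4^{-j}d$.
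- **(G2)** For every $r>0$ there is a grid of cubes of diameter $r/8$ whose $r$-neighborhoods cover each point at most $\Delta$ times.

The next lemma is a form of Stone's cone argument [13].

**Lemma 2** *There is $\Gamma$, depending only on the normed space, such that for every finite measure $\nu$, every $z\in\mathbb R^p$ and every $\tau>0$,*
$$\int_{y\ne z}\exp\big(-\tau\,\nu\{y':\|y'-y\|<\|z-y\|\}\big)\,\nu(\mathrm dy)\le\Gamma/\tau.$$

*Proof* Take $z=0$. Split the unit sphere into $\Gamma$ Borel sets of diameter less than 1, and consider the cones they generate. If $e,e'$ lie in one set and $0<d'\le d$, then
$$\|de-d'e'\|\le d-d'+d'\|e-e'\|<d.$$
Thus the set in the exponent contains every $y'$ in the cone of $y$ with $\|y'\|\le\|y\|$. Let $F(y)$ be the mass of these $y'$. Within a cone, $\nu\{F\le u\}\le u$ for all $u$. Each cone therefore contributes at most $\int_0^\infty\tau ue^{-\tau u}\,\mathrm du=1/\tau$. □

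## B Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### B.1 Proofs of Lemma 1 and the corollaries

*Proof of Lemma 1* Put $g(\bar a)=a$ for $a\in E$. For any other $h$, let $g(h)$ be the first action on a shortest path of positive probability from $h$ to these memories. Then (R2) holds, with $\ell=|\mathcal A|^m$ and $\delta$ the least positive probability assigned by the rule.

For ABAP, (R1) is immediate. For reachability we follow Young's sampling argument [15]. Let $w$ denote the last $K$ entries of the initial memory. With positive probability, all agents sample $w$ in each of the next $K$ rounds and produce the same joint action $a$ each time. If $a\notin E$, there are two cases.

- No unilateral change takes $a$ into $E$. An agent that samples the $K$ copies of $a$ is then indifferent among all its actions. So the next $K$ plays can all equal any chosen $a'\in E$.
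- Some $a'=(a'_k,a_{-k})$ lies in $E$. For $K$ rounds, agent $k$ can sample the copies of $a$ and play $a'_k$, while the others sample $w$ and play $a_{-k}$. These samples are available because $m\ge3K$.

In every case we obtain $K$ consecutive copies of an element of $E$. If the agents then always sample the last $K$ entries, this element fills the memory. There are finitely many sets $E$, so the constants are uniform. □

*Proof of Corollary 1* Cover $\mathcal C$ by countably many open sets on which $\mathbf{opt}$ is constant. Apply Lemma 1 and Theorem 1 to these sets and to the countably many atoms.

If $Q^*$ is continuous, the open sets can be chosen so that, on each of them, all suboptimal actions fall short of the optimum by a fixed positive gap. The same is trivially true at an atom. Once $2\varepsilon_t$ is below the gap and $\|Q_t-Q^*\|_\infty\le\varepsilon_t/2$, the $\varepsilon_t$-optimal actions of $Q_t$ are exactly the optimal actions. The last statement of Theorem 1 then applies. □

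*Proof of Corollary 2* There are finitely many samples. By continuity, each $x\in\mathcal W$ has a neighborhood on which all best responses, and hence all strict equilibria, are the same as at $x$. This neighborhood is regular by Young's theorem and Lemma 1. Apply Theorem 1 to a countable subcover. □

### B.2 Proof of Theorem 1

We need four intermediate results. The first bounds the probability that influence crosses one annulus.

Let $W$ be a Borel subset of a ball of radius $r$, and let $s>0$ and $\Lambda\ge2$. The *old* points are the sure points in $W$ born by time $s$. The *new* points are all points in $W$, accepted or not, born in $(s,\Lambda s]$. Let $R(y)$ be the distance from $y$ to its $m$th nearest old point, with $R(y)=\infty$ if there are fewer than $m$.

An *$s$-crossing* of $W$ is a nonempty sequence $y_1,\dots,y_n$ of new points, in order of birth, such that
$$0<\|y_i-y_{i-1}\|\le R(y_i)\quad(2\le i\le n),\qquad\sum_{i=1}^nR(y_i)\ge r/4.$$
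Its existence depends only on the points of $\Pi$ in $W$.

**Lemma 3** *There are $q\in(0,1/2]$ and an integer $\kappa\ge1$, depending only on $\Lambda$, $m$, $\theta$ and the normed space, with the following properties. For every $s$, the probability that $W$ has no $s$-crossing is at least $q$. For every $s_0>0$, this probability is at least $1/2$ for all but at most $\kappa$ of the times $s=\Lambda^is_0$, $i\ge0$.*

*Proof* For each $k\ge1$, split $W$ into at most $\Delta^{k+1}$ *$k$-cells* of diameter at most $4^{-k}r$. Call a set *sparse* if it contains fewer than $m$ old points. If $R(y)>4^{-k}r$, then the $k$-cell of $y$ is sparse.

*Step 1: counting chains.* Put $\epsilon=\theta/(4e\Gamma)$. A *$k$-chain* is a sequence $z_0,\dots,z_n$ of new points in order of birth, with $n=k^2$, such that:

- $z_n$ is born at most $\epsilon s$ after $z_0$;
- the $k$-cell of $z_0$ is sparse;
- $0<\|z_i-z_{i-1}\|\le R(z_i)$ for $i=1,\dots,n$.

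For given positions, these conditions require $n+1$ sets $V_0,\dots,V_n$ to be sparse. Here $V_0$ is the cell of $z_0$, and $V_i$ is the part of $W$ in the open ball of radius $\|z_i-z_{i-1}\|$ about $z_i$. Applying (2) to the heaviest of these sets bounds the probability by
$$2^m\exp\Big(-\tau\sum_{i=0}^n\mu(V_i)\Big),\qquad\tau=\frac{\theta s}{2(n+1)}.$$

Old and new points are independent. Integrate over $z_n,\dots,z_1$, in this order, using Lemma 2 for the restriction of $\mu$ to $W$. Each integration gives a factor at most $\Gamma/\tau$. Integration over $z_0$ gives $\sum_Q\mu(Q)e^{-\tau\mu(Q)}\le\Delta^{k+1}/\tau$, where $Q$ runs over the $k$-cells. The birth times have volume at most $\Lambda s(\epsilon s)^n/n!$.

Since $(n+1)^n/n!\le e^n$, the expected number of $k$-chains is at most
$$\frac{2^{m+1}\Lambda}{\theta}\,\Delta^{k+1}(k^2+1)\,2^{-k^2}.\tag{3}$$

*Step 2: excluding crossings.* Choose $k_0$ so large that the sum of (3) over $k>k_0$ is at most $1/4$, and
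$$\lceil\Lambda/\epsilon\rceil\sum_{k>k_0}k^24^{1-k}<1/4.\tag{4}$$
Let $F$ be the event that there is no $k$-chain with $k>k_0$. Then $\mathbb P[F]\ge3/4$. Let $G$ be the event that no new point lies in a sparse $k_0$-cell.

Suppose that $F\cap G$ occurs and that a crossing exists. On $G$, each of its points with $R(y)>0$ has a *level* $k>k_0$, defined by $4^{-k}r<R(y)\le4^{1-k}r$. Split $(s,\Lambda s]$ into $\lceil\Lambda/\epsilon\rceil$ intervals of length at most $\epsilon s$.

In one interval, the crossing has at most $k^2$ points of level $k$. Otherwise the first of them and its next $k^2$ successors would form a $k$-chain. By (4), $\sum_iR(y_i)<r/4$, a contradiction. So there is no crossing on $F\cap G$.

*Step 3: the probability of $G$.* For a $k_0$-cell $Q$, put $\lambda=s\mu(Q)$. If $\lambda\le1$, the cell has no new point with probability at least $e^{-\Lambda}$. If $\lambda>1$, it is not sparse with probability bounded below in terms of $m$ and $\theta$. The cells are independent and their number is bounded. Hence $\mathbb P[G]$ is bounded below by a positive constant.

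Both $F$ and $G$ are increasing in the old points and decreasing in the new ones. Thus $\mathbb P[F\cap G]\ge\frac34\mathbb P[G]$, which proves the first claim.

By (2), the cell $Q$ is sparse and has a new point with probability at most $2^m\Lambda\lambda e^{-\theta\lambda/2}$. The sum of this bound along $\lambda=\Lambda^is_0\mu(Q)$ is bounded independently of $s_0\mu(Q)$. Therefore $\mathbb P[G]<3/4$ for only a bounded number of $i$. For all other $i$, $\mathbb P[F\cap G]\ge1/2$. □

The constant $q$ may be extremely small and $\kappa$ extremely large, and both depend on $\Lambda$. It is essential that the speed $1/10$ in the next lemma depends on neither.

**Lemma 4** *Let $Z_0=0,Z_1,\dots$ be a time-inhomogeneous Markov chain with increments in $\{0,1\}$. Suppose that at time $j$ it advances with probability at least $q$ from every site, and with probability at least $1/2$ from every site outside a deterministic set $G_j$ of at most $\kappa$ sites. Then*
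$$\mathbb P[Z_n<n/10]\le Ce^{-cn},$$
*where $c$ and $C$ depend only on $q$ and $\kappa$.*

*Proof* Lowering the probabilities of advancing makes the chain stochastically smaller, as a coupling by common uniform variables shows. We may thus assume that they equal $q$ on $G_j$ and $1/2$ elsewhere.

*Step 1: linear progress with fixed probability.* We claim that
$$\mathbb P[Z_n\ge n/8]\ge q^{2\kappa}/2\quad\text{for all }n.\tag{5}$$
Declare each time *active* by a fair coin. At an active time the chain advances with probability $2q$ on $G_j$ and with probability 1 elsewhere. At other times it stays. Condition on the fair coins, and put $\phi_j(\xi)=\mathbb P[Z_j\ge\xi]$ for real $\xi$. We always have $\phi_{j+1}\ge\phi_j$. At an active time we also have
$$\phi_{j+1}(\xi+1)\ge q\,\phi_j(\xi),\qquad\phi_{j+1}(\xi+1)\ge\phi_j(\xi)\ \text{ if }\lceil\xi\rceil\notin G_j.\tag{6}$$

Place $2\kappa$ markers $\xi_0<\dots<\xi_{2\kappa-1}$ at consecutive points of $\frac12\mathbb Z$, with the last one at 0. At each active time, update all markers simultaneously. Marker $i$ moves forward by $1/2$ if $\lceil\xi_i\rceil\notin G_j$ or if $\xi_{i-1}=\xi_i-1/2$. Otherwise it stays.

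The markers remain strictly ordered, because a marker with another immediately behind it always moves. The inequalities $\phi_j(\xi_i)\ge q^i$ hold initially and are preserved. For a move of the first kind, use the second part of (6) at $\xi_i$. For a move of the second kind, use the first part at $\xi_{i-1}$.

Two markers with the same ceiling are adjacent, so each site of $G_j$ stops at most one marker. At least half of the markers therefore move, and their mean increases by at least $1/4$. The distance from the mean to the last marker is smallest in the initial configuration. After $n'$ active times, the last marker is thus at least $n'/4$. Since $n'\ge n/2$ with probability at least $1/2$, (5) follows.

*Step 2: amplification.* Let $v_n$ be the infimum of $\mathbb E[Z_n]$ over all choices of the sets $G_j$. This family of chains is invariant under shifts in time and space. Hence $v_{n+n'}\ge v_n+v_{n'}$, and $v_n/n$ has a limit $v$.

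Given $\epsilon>0$, choose $n_1$ with $v_{n_1}\ge(v-\epsilon/2)n_1$. The increments over successive blocks of length $n_1$ are bounded and have conditional means at least $v_{n_1}$. The Azuma–Hoeffding inequality gives, uniformly over the family,
$$\mathbb P[Z_n<(v-\epsilon)n]\le C_\epsilon e^{-c_\epsilon n}.\tag{7}$$

Suppose that $v<1/8$. Then (5) and (7) give
$$\mathbb E[Z_n]/n\ge v-\epsilon+(1/8-v)\,q^{2\kappa}/2-C_\epsilon e^{-c_\epsilon n}.$$
Take the infimum over the family, let $n\to\infty$, and then let $\epsilon\to0$. This yields $v>v$. Hence $v\ge1/8$, and (7) with $\epsilon=1/40$ proves the lemma. □

We now describe the configurations from which a convention can start. Fix a state $x$ that is not an atom. Write $|y|=\|y-x\|$ and $n_0=m+\ell+1$.

**Definition 3** Let $\eta>0$ and $b\ge2$. An *$(\eta,b)$-ladder* at $x$ consists of:

- a ball $B=B(x,\rho)$ of mass $w>0$;
- balls $B_j=B(x,r_j)$, $j\ge0$, with $0<r_{j+1}\le r_j/4$;
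- Borel sets $Y_1,\dots,Y_{n_0}\subset B$ with $\mu(Y_i)\ge\eta w$;
- Borel sets $V_j\subset B_{j+1}$ with $\mu(V_j)\ge\eta b^{-j}w$.

We require that $|y'|<|y|/4$ whenever $y\in Y_i$ and $y'\in Y_{i+1}$, and that $r_0<|y|/4$ for $y\in Y_{n_0}$.

Given a ladder, put $\Lambda=(2b)^{10}$ and $s_0=L/w$, where $L\ge1$ is chosen below. Let $W_j=B_j\setminus B_{j+1}$. Starting from $Z_0=0$, define
$$s_j=\Lambda^{Z_j}s_0,\qquad Z_{j+1}=Z_j+\mathbb I\{W_j\text{ has no }s_j\text{-crossing}\},$$
where crossings of $W_j$ are defined with $r=r_j$. The annuli are disjoint, so $Z$ is a Markov chain. By Lemma 3, it satisfies the hypotheses of Lemma 4 with constants independent of $L$.

The ladder *succeeds* if the following three events occur.

- **(S1)** Up to time $s_0$, the set $B\setminus B_0$ receives exactly $n_0$ points. The $i$th is sure and lucky, lies in $Y_i$, and is born in $\big(\frac{i-1}{n_0w},\frac{i}{n_0w}\big]$.
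- **(S2)** The ball $B_0$ receives no point up to time $1/w$.
- **(S3)** For every $j\ge0$, the set $V_j$ contains at least $m$ sure points by time $s_j$.

**Lemma 5** *There are $L$ and $\delta_*>0$, depending only on $\eta,b,m,\ell,\delta,\theta$ and the normed space, such that every $(\eta,b)$-ladder succeeds with probability at least $\delta_*$. Suppose that $B\subset U$ and that the rule is $\sigma$ at every visit to $B$. Then, w.p.1 on success, there is $a\in E$ such that the memory at $x$ equals $\bar a$ from Poisson time $s_0$ onward.*

*Proof* *Step 1: the probability of success.* If $Z_j\ge j/10$, then $s_j\ge(2b)^j/w$. By Lemma 4 and (2), condition (S3) fails at index $j$ with probability at most
$$Ce^{-cj}+2^m\exp(-\theta\eta2^j/2).\tag{8}$$
Since $s_j\ge s_0$, this probability is also at most $2^m\exp(-\theta\eta Lb^{-j}/2)$.

Use (8) for large $j$ and the second bound for the remaining $j$. We can then choose $L$ so that (S3) fails with probability at most $1/(2e)$. As (S2) has probability at least $1/e$, the two hold together with probability at least $1/(2e)$.

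These two events concern only $B_0$, so they are independent of (S1). The probability of (S1) is at least $e^{-L}(\theta\delta\eta/n_0)^{n_0}$. This gives $\delta_*$.

*Step 2: creating a convention.* Suppose that the ladder succeeds. Call the points in (S1) the *seeds*, and denote them by $z_1,\dots,z_{n_0}$.

Let $i\ge m+2$ and $d=|z_{i-m}|$. The $m$ seeds preceding $z_i$ are within distance $5d/4$ of it. All earlier seeds and all points outside $B$ are farther than $15d/4$ from it. No other point has yet been born in $B$. The memory of $z_i$ therefore consists of the plays at the preceding $m$ seeds. The $\ell$ seeds with $i\ge m+2$ are lucky, so by (R2) the last $m$ seeds all play one action $a\in E$.

The same comparison of distances applies to an accepted point of $B_0$ born in $(1/w,s_0]$. Its neighbors are among the last $m$ seeds and the earlier points of $B_0$. By (R1) and induction, it plays $a$.

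*Step 3: defending it.* Call an accepted point *deviant* if it does not play $a$. We claim that no deviant point of $B_j$ is born by time $s_j$. Step 2 proves this for $j=0$. Assume it for $j$. If $Z_{j+1}=Z_j$, there is nothing to prove.

Otherwise $s_{j+1}=\Lambda s_j$ and $W_j$ has no $s_j$-crossing. Suppose that the first deviant point $y$ of $B_{j+1}$ is born by time $s_{j+1}$. It is born after $s_j$, so by (S3) its neighbors lie within distance $2r_{j+1}$ of it. By (R1) one of them, say $y'$, is deviant. It satisfies $|y'|\le3r_{j+1}\le3r_j/4$.

Continue from $y'$ to a deviant neighbor, and so on, for as long as the current point lies in $B_j$. Birth times decrease and only finitely many points precede $y$, so we eventually leave $B_j$. In order of birth, this gives points $y_0,y_1,\dots,y_n=y'$, with $y_0\notin B_j$ and the others in $B_j$.

The points $y_1,\dots,y_n$ are born after $s_j$, by the induction hypothesis. They avoid $B_{j+1}$, by the choice of $y$. So they are new points of $W_j$. Old points are accepted, and hence $\|y_i-y_{i-1}\|\le R(y_i)$ for $i=1,\dots,n$. These steps have total length at least $r_j/4$. Deleting each point that has the same position as its predecessor leaves an $s_j$-crossing. This contradiction proves the claim.

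W.p.1 no point of $\Pi$ lies at $x$, so (S3) forces $s_j\to\infty$. At any time $s\in[s_j,s_{j+1})$, the ball $B_{j+1}$ contains at least $m$ accepted points and no deviant one. The memory at $x$ is therefore $\bar a$. □

It remains to find ladders for an arbitrary measure.

**Lemma 6** *For $\mu$-almost every $x$ that is not an atom, there is $\eta>0$ such that $x$ has $(\eta,2\Delta)$-ladders of arbitrarily small radius $\rho$.*

*Proof* We use only ladders determined by integer powers of 4, $\rho=\rho_0>\dots>\rho_{n_0}$, through
$$Y_i=\{y:4\rho_i<|y|\le\rho_{i-1}\},\qquad r_j=4^{-j}\rho_{n_0},\qquad V_j=B_{j+1}.$$
There are countably many choices, so the sets of states considered below are Borel. Put $b=2\Delta$ and $\eta_0=(2\Delta^3)^{-n_0}/(4b)$.

*Step 1: one ladder.* Let $S_0$ be a Borel set of positive mass, without atoms, and of diameter at most $\rho_0$. We claim that some $x\in S_0$ has a ladder of radius $\rho_0$ with
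$$\eta=\eta_0\,\mu(S_0)/\mu(B(x,\rho_0)).\tag{9}$$

Suppose that $S_{i-1}$ has been constructed, with diameter at most $\rho_{i-1}$. Let $\rho_i$ be the largest power of 4 such that every Borel subset of $S_{i-1}$ of diameter at most $16\rho_i$ has at most half of its mass. This number exists, because a finite non-atomic measure on a bounded set gives uniformly small mass to sets of small diameter. Also, $16\rho_i<\rho_{i-1}$.

By maximality, some subset of diameter at most $64\rho_i$ has more than half of the mass. By (G1), it contains a set $S_i$ of diameter at most $\rho_i$ with $\mu(S_i)\ge\mu(S_{i-1})/(2\Delta^3)$. For $x\in S_i$, the set $Y_i$ contains $S_{i-1}\setminus B(x,4\rho_i)$. Its mass is therefore at least $\mu(S_{i-1})/2$.

Put $S=S_{n_0}$. For each $j\ge0$, split $S$ into at most $\Delta^j$ pieces of diameter at most $r_j$. Discard the pieces of mass less than $b^{-j}\mu(S)/4$. Over all $j$, the discarded mass is at most $\mu(S)/2$. Any remaining $x$ satisfies $\mu(B_j)\ge b^{-j}\mu(S)/4$ for all $j$. This proves the claim.

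*Step 2: almost every state.* Suppose that the non-atoms violating the lemma have mass $2v>0$. Put $\eta=\eta_0v/\Delta$. For a small enough power of 4, denoted $\rho_0$, there is a set $S'$ of non-atoms with $\mu(S')\ge v$, none of which has an $(\eta,b)$-ladder of radius $\rho_0$.

The grid of (G2), with $r=\rho_0$, satisfies $\sum_Q\mu(Q^{\rho_0})\le\Delta$. Some cube $Q$ therefore has
$$\mu(S'\cap Q)\ge(v/\Delta)\,\mu(Q^{\rho_0})>0.$$
Applying (9) to $S_0=S'\cap Q$ gives a contradiction. □

*Conclusion of the proof* Let $x\in U$ be an atom. After $m$ visits to $x$, its memory consists of the last $m$ plays at $x$. The points of $\Pi$ at $x$ contain infinitely many runs of $\ell$ consecutive sure and lucky points. A sufficiently late run produces a convention by (R2), and (R1) preserves it.

Now let $U$ be open and let $x\in U$ be as in Lemma 6. Take a sequence of its ladders with radii tending to 0. Each succeeds with probability at least $\delta_*$, so with probability at least $\delta_*$ infinitely many succeed.

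Success depends only on the points in the ball of the ladder. Up to a null set, the event that infinitely many succeed is thus a tail event for the independent restrictions of $\Pi$ to a sequence of annuli about $x$. By Kolmogorov's zero–one law, it has probability 1.

A small enough ball about $x$ lies in $U$. It also avoids the finitely many states visited before the rule coincides with $\sigma$. By Lemma 5, play settles at $x$ w.p.1. Fubini's theorem completes the proof. □

### B.3 Proof of Theorem 2

We show that most states have linearly many ladders among their first $n$ scales, and then try these ladders in turn.

For $x$ in the support of $\mu$, put $\rho_0=1$ and $w_k=\mu(B(x,\rho_k))$, where $\rho_{k+1}$ is the largest power of 4 such that $\mu(B(x,\rho_{k+1}))\le w_k/2$. Then $w_0=1$ and $\rho_{k+1}\le\rho_k/4$. The *shell* $\Sigma_k=B(x,\rho_k)\setminus B(x,\rho_{k+1})$ has mass at least $w_k/2$.

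**Lemma 7** *There is $b_0\ge2$, depending only on $\Delta$ and $\beta$, such that for all $k\ge1$,*
$$\mu\{x:w_k<b_0^{-k}\}\le(1+\sqrt{C_0})\,2^{-k}.$$

*Proof* For a finite set $J$ of non-negative integers, put
$$\Phi_J(x)=\prod_{j\in J}\frac{\mu(B(x,4^{-j}))}{\mu(B(x,4^{-j-1}))}.$$
Suppose first that $J$ is nonempty and contains no two consecutive integers. Let $r=4^{-\min J}$. We claim that, for every Borel set $V$,
$$\int_V\Phi_J\,\mathrm d\mu\le\Delta^{|J|}\mu(V^r).$$

Cut $V$ along the grid of (G2), and let $S$ be a piece of positive mass. On $S$, the first factor of $\Phi_J$ is at most $\mu(S^r)/\mu(S^{r/8})$. By induction on $|J|$, the integral over $S$ of the remaining factors is at most $\Delta^{|J|-1}\mu(S^{r/8})$. This also holds when no factor remains. Summing over the pieces and using (G2) proves the claim.

Splitting a general $J$ by parity, the Cauchy–Schwarz inequality gives
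$$\int\Phi_J^{1/2}\,\mathrm d\mu\le\Delta^{|J|/2}.\tag{10}$$

Choose an integer $M\ge1$ with $eM\sqrt{2\Delta}\,2^{-\beta M}\le1/2$, and put $n=Mk$. Suppose that $\rho_k<4^{-n}$, and let $k'<k$ be the last index with $\rho_{k'}\ge4^{-n}$. By the definition of the radii,
$$w_{k'}<2\mu(B(x,4^{-n}))\le2C_04^{-\beta n},\qquad\frac1{w_{k'}}\le2^{k'}\prod_{i=1}^{k'}\frac{\mu(B(x,4\rho_i))}{\mu(B(x,\rho_i))}.$$
All factors of $\Phi_J$ are at least 1. Hence some $J\subset\{0,\dots,n-1\}$ of size $k$ satisfies $\Phi_J(x)\ge2^{-k}4^{\beta n}/C_0$. There are at most $(eM)^k$ such sets. By (10) and Markov's inequality,
$$\mu\{x:\rho_k<4^{-n}\}\le\sqrt{C_0}\,2^{-k}.$$

By (G1), the states with $\mu(B(x,4^{-n}))<(2\Delta)^{-n}$ have mass at most $2^{-n}$. Outside these two exceptional sets, $w_k\ge(2\Delta)^{-Mk}$. Take $b_0=(2\Delta)^M$. □

*Many ladders.* Fix $n\ge1$. By Lemma 7, outside a set of mass $C2^{-n}$ we have
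$$w_k\ge b_0^{-k}\quad\text{for all }k\ge n.$$
Fix such an $x$, and suppose that $\mathbf{opt}$ is constant on $U=B(x,4^{-n})$. This set is regular by Lemma 1.

Put $b=b_0^4$. Call $k$ *good* if $w_{k+j}\ge b^{-j}w_k$ for all $j\ge0$. We count good indices by the argument of Pliss [10]. Let
$$\psi_k=k+\log_bw_k,\qquad\psi_k^*=\min_{i\ge k}\psi_i.$$
We have $\psi^*_{k+1}>\psi^*_k$ only if $k$ is good, and the increase is then at most 1. Moreover, $\psi_n^*\le n$ and $\psi_{2n}^*\ge3n/2$. So $[n,2n)$ contains at least $n/2$ good indices.

Each good $k\ge n$ gives an $(\eta,b)$-ladder inside $U$, with $\eta=b^{-2n_0-1}/2$, by taking
$$B=B(x,\rho_k),\qquad Y_i=\Sigma_{k+2i-2},\qquad r_j=\rho_{k+2n_0+j},\qquad V_j=W_{j+1}.$$

*Testing one ladder.* First check (S1), which uses $2n_0$ shells. Then, for $j=0,1,\dots$, check (S3) at index $j$, and check that $W_j$ receives no point by time $1/w_k$. Passing all checks is, w.p.1, the same as success.

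Let $d=2n_0$ if (S1) fails. Otherwise, let $d=2n_0+j+2$ if the first failure is at index $j$, and let $d=\infty$ on success. The event $\{d=i\}$ depends only on the shells $\Sigma_k,\dots,\Sigma_{k+i-1}$.

By (8) and the bound $\mu(W_j)/w_k\le2^{-j}$, we have $\mathbb P[d=i]\le Ce^{-ci}$. By Lemma 5, $\mathbb P[d<\infty]\le1-\delta_*$. Consequently there is $\lambda>0$, the same for all these ladders, such that
$$\mathbb E\big[e^{\lambda d};\,d<\infty\big]\le1.\tag{11}$$

*Testing the ladders in turn.* Start with the first good index in $[n,2n)$. After a failure at $k$, move to the first good index that is at least $k+d$. Stop on success, or when no good index below $2n$ remains. Each test uses only shells that have not yet been examined.

If all tests fail, the intervals $[k,k+d)$ cover the good indices in $[n,2n)$. Their lengths then sum to at least $n/2$. Applying (11) conditionally to each test, and then Markov's inequality, shows that this has probability at most $e^{-\lambda n/2}$.

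On success, the memory at $x$ is settled from Poisson time $Lb_0^{2n}$ onward. The probability that $t$ or more points are born by then is at most $Lb_0^{2n}/t$. Hence
$$\mathbb P[T(x)>t]\le e^{-\lambda n/2}+Lb_0^{2n}/t.$$

Take $n=\lceil\log t/(4\log b_0)\rceil$. For a small enough $\alpha>0$, this bound and the exceptional mass $C2^{-n}$ are both $O(t^{-\alpha})$, and $4^{-n}<t^{-\alpha}$. The last inequality ensures that $\mathbf{opt}$ is constant on $B(x,4^{-n})$ whenever $x\notin\mathcal D_{t^{-\alpha}}$. Integrating over $x$ completes the proof. □

### B.4 Proof of Theorem 3

We begin with the geometry of the pattern.

**Lemma 8** *For every $n$, one can choose $\zeta$ and replace the sites by disjoint closed discs, which avoid the origin and lie within distance $1/4$ of it, so that the following holds. Let $y$ and $y'$ lie in discs of different depths.*

1. *If $y'$ is deeper than $y$ and lies on a lane that the lane of $y$ sees, then $y'$ is strictly closer to $y$ than the origin is. Otherwise it is strictly farther.*
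2. *Of two such deeper and seen points with different depths, the shallower one is strictly closer to $y$.*

*Proof* For sites $z=\zeta^ie$ and $z'=\zeta^je'$, with $e$ and $e'$ unit vectors,
$$\|z-z'\|^2-\|z\|^2=\zeta^{2j}-2\zeta^{i+j}\langle e,e'\rangle.$$
If $j<i$, this is positive for $\zeta<1/2$. If $j>i$, it equals $\zeta^{i+j}(-2\langle e,e'\rangle+o(1))$ as $\zeta\to0$.

For $j>i$, put $\omega_\pm=\omega_i\pm\omega_j\in(0,\pi/4)$. Let $z'$ lie on $O_0,I_0,I_1,O_1$, in this order. The inner products are
$$\begin{aligned}&\cos\omega_-,\ \ -\sin\omega_-,\ \ -\sin\omega_+,\ \ -\cos\omega_+&&\text{if }z\text{ is on }O_0,\\&\sin\omega_-,\ \ \cos\omega_-,\ \ \cos\omega_+,\ \ -\sin\omega_+&&\text{if }z\text{ is on }I_0.\end{aligned}$$
The other two lanes follow by reflection. The signs agree with Table 1, so both statements hold for the sites when $\zeta$ is small. They involve finitely many strict inequalities, and so they persist for small discs. □

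The next lemma shows that arbitrarily rare forced plays eventually control an outer lane.

**Lemma 9** *Let $n$ items arrive one at a time and be ranked in a uniformly random order. Independently, let each be an* anchor *with probability $\epsilon>0$. Call an item* anchored *if it is an anchor, or if at least $m$ earlier items are ranked after it and the first $m$ of these in rank are anchored. As $n\to\infty$, the probability that the $m$ first-ranked items are all anchored tends to 1.*

*Proof* Let $J_i$ be the rank of item $i$ among items $1,\dots,i$. These variables are independent, and $J_i$ is uniform on $\{1,\dots,i\}$. Put $\nu_n=m$. Going backward, for as long as $\nu_i\le i$, define
$$\nu_{i-1}=\begin{cases}\nu_i,&J_i>\nu_i,\\\max\{\nu_i-1,\ J_i-1+m\},&J_i\le\nu_i.\end{cases}$$
When $\nu_i\le i$, let *window $i$* consist of the $\nu_i$ first-ranked items among $1,\dots,i$.

Window $i-1$, if defined, contains all of window $i$ except item $i$. If item $i$ is in window $i$, then window $i-1$ also contains the $m$ earlier items ranked just after it. So if some window is entirely anchored, then so is window $n$.

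Call a step with $J_i\le\nu_i$ a *jump*. Observed at jumps, $\nu$ follows a Markov chain on $\{m,m+1,\dots\}$ in which $J$ is uniform on $\{1,\dots,\nu\}$. Its transition law does not depend on $n$. It can step down from every $\nu>m$, and its drift is at most $-1+m^2/\nu$. By Foster's criterion, when run indefinitely it returns to $m$ infinitely often.

It therefore makes infinitely many disjoint runs of $m$ jumps with $J=1$, each starting at $\nu=m$. Such a run replaces every item of the window, and an item that leaves never returns. The windows at the ends of these runs are thus disjoint sets of $m$ items. Given the ranks, each consists entirely of anchors with probability $\epsilon^m$, independently of the others.

It remains to check that enough jumps occur. During the first $l$ jumps we have $\nu\le m(l+1)$, and every step with $J_i=1$ is a jump. Since $\sum_i1/i=\infty$, for each fixed $l$ the probability of making $l$ jumps before reaching index $m(l+1)$ tends to 1. The lemma follows. □

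*The MMDP.* We use sizes $n_k$ and probabilities $\epsilon_k>0$ with $\sum_k\epsilon_k\le1/2$, all chosen below. Start with two disjoint closed discs, called *roots*. To *refine* a disc, we place in it a copy of a pattern from Lemma 8, centered at its center and scaled by its radius.

The first root is refined with the pattern of size $n_1$, the resulting discs with size $n_3$, and so on. The second root uses the sizes $n_2,n_4,\dots$. We refer to the use of size $n_k$ as *stage $k$*.

To draw a state, choose a root uniformly. At each stage $k$ of that root, choose one of the $4n_k$ subdiscs uniformly. With probability $\epsilon_k$, *stop* and output its center. If no stop occurs, output the limit point. Let $\mu$ be the resulting law, let $\mathcal X$ be its support, and draw all states independently from $\mu$.

Let $\mathcal F_i$ be the set of centers of the discs on lane $O_i$, over all stages. Centers are isolated in $\mathcal X$. The Lipschitz function
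$$d_i(x)=\min\{1/2,\ \operatorname{dist}(x,\mathcal X\setminus\mathcal F_i)\}$$
is therefore positive exactly on $\mathcal F_i$. Give reward 0 to miscoordinations, and put
$$\mathsf r(x,\mathbf 0)=1-d_1(x),\qquad\mathsf r(x,\mathbf 1)=1-d_0(x).$$
Then $Q^*$ differs from $\mathsf r$ by a constant. The optimal set is $\{\mathbf 0\}$ on $\mathcal F_0$, $\{\mathbf 1\}$ on $\mathcal F_1$, and $\{\mathbf 0,\mathbf 1\}$ elsewhere. The optimal reward is always 1.

At a state of $\mathcal F_i$, each agent independently plays $i$ with probability at least $1/2$, whatever the memory. We may thus generate each action $A(\tau)$ from an independent uniform variable $v_\tau$, in such a way that $v_\tau\le1/4$ yields $(i,i)$ on $\mathcal F_i$.

*A favorable configuration.* Fix $k$ and $t$. Generate the depth chosen by $X(\tau)$ at stage $k$ as $\lceil n_kU_\tau\rceil$, with $U_\tau$ uniform on $(0,1)$.

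If $X(t)$ enters stage $k$, let the *items* be the earlier states that enter stage $k$ in the same disc and have $U_\tau>U_t$. Rank them by increasing $U_\tau$. An item on an outer lane is an *anchor* if it stops at stage $k$ and has $v_\tau\le1/4$. Define *anchored* items separately within each outer lane, as in Lemma 9. Let $\mathcal E$ be the event that:

1. $X(t)$ enters stage $k$ and chooses lane $I_0$.
2. The first $K+2m$ items are, in order of rank, $K$ items on $I_1$, then $m$ on $O_1$, then $m$ on $O_0$. The $K$ items on $I_1$ arrived after the other $2m$.
3. The first $m$ items of each outer lane are anchored.

The state $X(t)$ enters stage $k$ with probability at least $1/4$. Given that it does, the number of items on each lane tends to infinity in probability as $t\to\infty$. Given the set of items, their lanes are independent and uniform, and their ranking is uniform and independent of the lanes. Conditions 1 and 2 therefore have probability at least $c_0/4-o(1)$, where
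$$c_0=4^{-(K+2m+1)}\binom{K+2m}{K}^{-1}.$$
By Lemma 9, the probability that condition 1 holds and condition 3 fails is $o(1)$. So there is $t_k$ such that
$$\mathbb P[\mathcal E]\ge c_0/5\quad\text{for all }t\ge t_k.$$

The event $\mathcal E$ is defined through the variables $U_\tau$ and not through the depths. Its probability depends only on $t$, on $\epsilon_j$ for $j\le k$, and on $n_j$ for $j\le k-2$. In particular, $t_k$ can be fixed before $n_{k-1}$ and $n_k$.

*The parameters.* Take $\epsilon_1=\epsilon_2=1/8$, and choose $4\le t_1<t_2$. For $k=1,2,\dots$, set
$$n_k=2^kt_{k+1}^2,\qquad\epsilon_{k+2}=1/n_k,$$
and then choose $t_{k+2}>t_{k+1}$. We have $n_{k+1}\ge2n_k$, and so $\sum_k\epsilon_k\le1/2$.

*Miscoordination.* Let $t_k\le t\le t_{k+1}$. Let $\mathcal G$ be the event that the numbers $\lceil n_kU_\tau\rceil$, $\tau\le t$, are distinct, and that none of the first $t$ states stops at any of the stages $k+2,k+4,\dots$. Then
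$$\mathbb P[\mathcal G^c]\le t^2/n_k+2t/n_k\le3\cdot2^{-k}.$$

Suppose that $\mathcal E\cap\mathcal G$ occurs. From any item, and from $X(t)$, all states outside the disc being refined are farther away than its center. Lemma 8 therefore identifies the neighbors. Whenever at least $m$ earlier items are deeper and on seen lanes, the neighbors are the first $m$ of them.

On $\mathcal G$, the action $(i,i)$ is optimal at every item on $O_i$. Both $\mathbf 0$ and $\mathbf 1$ are optimal at $X(t)$ and at the items on inner lanes. By (R1) and induction on arrival time, every anchored item on $O_i$ played $(i,i)$.

The neighbors of each of the first $K$ items were among these $K$ items and the first $m$ items on $O_1$. By the same induction, all $K$ played $\mathbf 1$. The neighbors of $X(t)$ are these $K$ items and $m-K$ anchored items on $O_0$.

The memory at time $t$ thus has $K$ copies of $\mathbf 1$ and $m-K\ge K$ copies of $\mathbf 0$. With conditional probability at least $\binom mK^{-2}$, the first agent samples only $\mathbf 0$ and the second only $\mathbf 1$. They then play $(0,1)$. Hence, for $t_k\le t\le t_{k+1}$,
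$$\mathbb P[A(t)=(0,1)]\ge\binom mK^{-2}\big(c_0/5-3\cdot2^{-k}\big).$$
These intervals cover all large $t$, which proves the theorem. □

### B.5 Proof of Theorem 4

Take one pattern of size $n+1$, with $n=t^3$. Let $z_0$ and $z_1$ be the deepest sites of $O_0$ and $O_1$. Give each of them mass $1/4$, and spread the remaining mass uniformly over the $4n$ sites of depth at most $n$.

Consider the following opening. The first $K$ states equal $z_0$, with play $\mathbf 0$. The next $m-K$ equal $z_1$, with play $\mathbf 1$. Then come $m-K$ visits to $z_0$ and $K$ visits to $z_1$, during which both agents sample only plays made at the current site. This is possible because the current site has had at least $K$ and fewer than $m$ visits, all of which are in the memory. The opening has probability at least some $c_1>0$ that does not depend on $t$.

After the opening, each $z_i$ holds $m$ plays of $(i,i)$, and it keeps this convention forever. With probability at least $1-t^2/n$, those of the first $t$ states that differ from $z_0$ and $z_1$ have distinct depths. By Lemma 8, every such state on $O_i$ then has all its neighbors on $O_i$. By induction, it plays $(i,i)$.

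Define items among the states of depth at most $n$ as in Appendix B.4. Given the opening, the probability that $X(t)$ lies on $I_0$ and that condition 2 holds is $c_0/2-o(1)$. On this event, and when the depths are distinct, the memory at time $t$ again has $K$ copies of $\mathbf 1$ and $m-K$ copies of $\mathbf 0$. The probability of miscoordination at time $t$ is therefore at least
$$c_1\binom mK^{-2}\big(c_0/2-o(1)\big).$$
This proves the theorem. □
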